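\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\ep}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\numberwithin{equation}{section}

\begin{document}

\title[Unbiased proximal errors in mirror descent]{Unbiased proximal errors can accumulate in inexact online mirror descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the whole space, the known dynamic regret bound for inexact online proximal mirror descent contains the square of the sum $P_T$ of the proximal error sizes. For smooth losses in Euclidean geometry, unbiased errors cancel and only the sum of their squares remains. We show that this improvement fails for mirror descent. Fix a constant step size and a centered law on the plane with a density and finite variance, such as a Gaussian. We construct a mirror map, with condition number arbitrarily close to one, for which independent errors with this law, scaled by any positive nonincreasing sequence, cause expected regret of order $P_T^2$ on suitable smooth convex losses with a common minimizer. On a fixed least squares loss, the iterates tend to infinity almost surely unless the error sizes are summable. For bounded noise, the term $P_T$ in the bounded domain estimate is attained as well. We also give an upper bound for unbiased errors in terms of the modulus of continuity of the Hessian of the mirror map, and show that it is sharp for errors of constant size. Finally, in dimension at least two, among strongly convex mirror maps with Lipschitz gradient, only the quadratic ones have a finite worst-case noise floor under bounded unbiased errors that may depend on the past.
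\end{abstract}

\maketitle

\section{Introduction}

An online optimization method seldom keeps the exact solution of its subproblem. The solution may be computed approximately, rounded to low precision \cite{CFH}, or sent through a noisy link \cite{YHYL}. Such errors are often modeled as having mean zero, and stochastic rounding is designed to make them so. One then expects them to cancel over time. This paper examines that expectation for mirror descent \cite{BT,NY}.

Consider the time-varying composite problem
\[
\min_{x\in\Omega} f_k(x):=g_k(x)+h_k(x),\qquad k=1,2,\dots,
\]
where $\Omega\subset\R^n$ is closed and convex, $g_k$ is smooth and convex, and $h_k$ is a convex regularizer. With a mirror map $\omega$, its Bregman divergence $V_\omega$ and a step size $\lambda>0$, inexact online proximal mirror descent reads
\begin{equation}\label{alg}
\begin{split}
y_k&=\underset{x\in\Omega}{\arg\min}\Big\{h_k(x)+\langle\nabla g_k(x_{k-1})+e_k,x\rangle+\frac1\lambda V_\omega(x,x_{k-1})\Big\},\\
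x_k&=y_k+\xi_k .
\end{split}
\end{equation}
Here $e_k$ is the gradient error and $\xi_k$ is the proximal error. If $x_k^*$ minimizes $f_k$ on $\Omega$, the dynamic regret is
\[
R_T=\sum_{k=1}^T\big(f_k(x_k)-f_k(x_k^*)\big).
\]
We denote the size of $\xi_k$ by $\ep_k$ and put
\[
P_T=\sum_{k=1}^T\ep_k,\qquad E_T=\sum_{k=1}^T\|e_k\|,\qquad \Sigma_T=\sum_{k=1}^T\|x_k^*-x_{k-1}^*\|,
\]
with $x_0^*=x_1^*$. The corresponding sums of squares are $\bar P_T$, $\bar E_T$ and $\bar\Sigma_T$.

The Euclidean version of \eqref{alg} was analyzed in \cite{SRB} for a fixed loss and in \cite{ASD,DBTR} for time-varying losses. For strongly convex mirror maps with Lipschitz gradient and errors with $\|\xi_k\|\le\ep_k$, Choi, Lee and Yun \cite{CLY} obtained
\begin{align}
R_T&=O(1+\Sigma_T+\bar\Sigma_T+P_T+E_T)&&\text{if $\Omega$ is bounded},\label{clyb}\\
R_T&=O\big(1+P_T+\bar\Sigma_T+(E_T+P_T+\Sigma_T)^2\big)&&\text{if }\Omega=\R^n.\label{clyw}
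\end{align}
The closest lower bound that we know is due to Schlisselberg, Sherman, Koren and Mansour \cite{SSKM}. They determined the worst-case excess regret caused by inexact steps for smooth mirror maps on bounded domains. In their example the error undoes each step, so it is entirely biased. Vansover-Hager, Schliserman, Schlisselberg and Koren \cite{VSSK} showed that a well-conditioned non-quadratic mirror map can amplify a change of the initial point exponentially. Their result concerns the distance between two exact trajectories, each of which retains the usual optimization guarantee.

The estimates \eqref{clyb} and \eqref{clyw} allow adversarial errors, while the first experiment of \cite{CLY} draws both $e_k$ and $\xi_k$ from a centered Gaussian law. For such errors the estimates look pessimistic. It is classical that unbiased gradient errors contribute only $\bar E_T$ \cite{Lan}. In Euclidean geometry with $h_k=0$, unbiased proximal errors likewise contribute only $\bar P_T$. At a constant noise level, $\bar P_T$ is of order $T$, whereas $P_T^2$ is of order $T^2$.

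Our main result is that \emph{the dependence on $P_T$ in \eqref{clyb} and \eqref{clyw} cannot be improved even for independent centered errors}. The examples are two-dimensional. They have exact gradients, no regularizer and a minimizer that does not move, and the algorithm starts at this minimizer. The noise law can be any centered law with a density and finite variance (bounded, in the case of \eqref{clyb}). The mirror map is nearly Euclidean and is built for the given law and step size. It then works for all horizons and all nonincreasing sequences $(\ep_k)$. In particular, square summability of the error sizes does not even keep the iterates bounded.

We then ask which mirror maps allow an improvement. If $\nabla^2\omega$ has a concave modulus of continuity $\rho$, then for unbiased errors $P_T^2$ can be replaced by $\bar P_T+Q_T^2$, where $Q_T=\sum_{k\le T}\ep_k\rho(\ep_k)$. This is sharp over the class of such maps for errors of constant size. We also show that, for $n\ge2$, the Euclidean bound $O(\|x_0-x^*\|^2+\bar P_T)$ holds for all fixed smooth convex losses and all unbiased errors, possibly depending on the past, only if $\omega$ is quadratic. Table~\ref{tab} compares the bounds.

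The construction is inspired by two ideas from physics: a periodic medium can turn unbiased fluctuations into directed motion (a Brownian ratchet \cite{Rei}), and a traveling wave transports particles at second order in its amplitude (Stokes drift, see \cite{JL}). We use no result from these works. The upper bound combines the arguments of \cite{CLY,Lan,SRB} with an estimate of the bias that $\xi_k$ creates in $\nabla\omega(x_k)$.

\begin{table}[t]
\centering\scriptsize
\renewcommand{\arraystretch}{1.4}
\caption{Regret for $h_k=0$, $e_k=0$ and a fixed minimizer, in expectation when the errors are random. The lower bounds assume nonincreasing $\ep_k$. The one for bounded domains also assumes bounded noise and large $P_T$.}\label{tab}
\begin{tabular}{|l|l|l|l|l|}
\hline
Ref. & Proximal errors & Mirror map & Domain & Regret\\ \hline
\cite{CLY} & arbitrary & smooth, strongly convex & bounded & $O(1+P_T)$\\ \hline
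\cite{CLY} & arbitrary & smooth, strongly convex & $\R^n$ & $O(1+P_T^2)$\\ \hline
standard & unbiased & quadratic & any & $O(1+\bar P_T)$\\ \hline
Theorem \ref{whole} & independent, centered & nearly Euclidean example & $\R^2$ & $\ge cP_T^2$\\ \hline
Theorem \ref{bounded} & independent, centered & nearly Euclidean example & disc & $\ge cP_T$\\ \hline
Theorem \ref{upper} & unbiased & Hessian modulus $\rho$ & any & $O(1+\bar P_T+Q_T^2)$\\ \hline
\end{tabular}
\end{table}

Section 2 contains the assumptions and the theorems. In Section 3 we construct the mirror map and estimate the drift that it produces. The theorems are proved in Section 4, and Section 5 works out the cases of Gaussian errors and stochastic rounding.

\section{Main results}

All norms on $\R^n$ are Euclidean. The losses, their minimizers and the initial point are deterministic. We keep the hypotheses of \cite{CLY}.

\medskip\noindent{\bf Assumption 1.} Each $g_k:\R^n\to\R$ is convex with $L$-Lipschitz gradient, each $h_k:\R^n\to\R$ is convex and $B$-Lipschitz, and $f_k$ attains its minimum on $\Omega$.

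\medskip\noindent{\bf Assumption 2.} The function $\omega:\R^n\to\R$ is $\sigma_\omega$-strongly convex with $G_\omega$-Lipschitz gradient. Thus $V_\omega(x,y)=\omega(x)-\omega(y)-\langle\nabla\omega(y),x-y\rangle$ satisfies
\[
\frac{\sigma_\omega}2\|x-y\|^2\le V_\omega(x,y)\le\frac{G_\omega}2\|x-y\|^2 .
\]

The first two theorems use the following setting, in which points of $\R^2$ are written $x=(s,t)$ and $x_k=(s_k,t_k)$.

\medskip\noindent{\bf Assumption 3.} We have $n=2$, $x_0=0$, $h_k=0$, $e_k=0$ and $\xi_k=\ep_kZ_k$. The sequence $(\ep_k)$ is deterministic, positive and nonincreasing. The $Z_k$ are independent copies of a random vector $Z$ with a density, $\E Z=0$ and $\E\|Z\|^2\le1$.

\begin{theorem}[Whole domain]\label{whole}
Fix the law of $Z$ and numbers $\lambda,L,\delta>0$ with $\lambda L<1$. There are constants $c,\mu>0$ and a mirror map $\omega$ satisfying Assumption 2 with
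\[
\max\{1-\delta,\lambda L\}\le\sigma_\omega\le G_\omega\le1+\delta
\]
such that the following hold on $\Omega=\R^2$ under Assumption 3, for every sequence $(\ep_k)$ allowed there.
\begin{enumerate}
\item Let $f_k(s,t)=\frac L2t^2$ for all $k$. If $\sum_k\ep_k<\infty$, then $x_k$ converges to a minimizer almost surely. If $\sum_k\ep_k=\infty$, then
\begin{equation}\label{escape}
\liminf_{T\to\infty}s_T/P_T\ge c\quad\text{almost surely.}
\end{equation}
\item The losses
\[
f_k(s,t)=\frac L2t^2+\frac{\mu\ep_k}{\lambda}\Big(\sqrt{\ep_1^2+s^2}-\ep_1\Big)
\]
satisfy Assumption 1, have the unique minimizer $0$, and give
\[
\E R_T\ge cP_T^2\qquad\text{for all }T\ge1 .
\]
If $\sum_k\ep_k=\infty$, then \eqref{escape} holds and $\liminf_T R_T/P_T^2\ge c$ almost surely.
\end{enumerate}
If only sequences with $\inf_k\ep_k\ge\underline\ep$ are considered, for a given $\underline\ep>0$, then $\omega$ can be taken of class $C^\infty$.
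\end{theorem}

\begin{theorem}[Bounded domain]\label{bounded}
In the setting of Theorem \ref{whole}, suppose also that $\|Z\|\le1$. For the same $\omega$ there are $c,C>0$, independent of $(\ep_k)$, with the following property. Let $D\ge\ep_1/(\lambda L)$, let $\Omega$ be the closed disc of radius $CD$ about $0$, and let
\[
f_k(s,t)=\frac L2t^2+\frac{\ep_k}{2\lambda D}s^2 .
\]
Then all iterates lie in $\Omega$, and $\E R_T\ge cDP_T$ whenever $P_T\ge CD$.
\end{theorem}

In both theorems $\Sigma_T=E_T=0$, and the loss does not depend on $k$ when $\ep_k$ is constant. If $\|Z\|\le1$, then $\|\xi_k\|\le\ep_k$, so the examples meet every hypothesis of \cite{CLY}. The condition $\lambda L<1$ excludes no step size, since the theorems may be applied with a smaller $L$.

We next turn to general unbiased errors. Let $\F_k$ be the $\sigma$-field generated by $e_1,\xi_1,\dots,e_k,\xi_k$. We call the errors \emph{unbiased} if $e_k$ is square integrable and, for deterministic numbers $\ep_k>0$,
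\[
\E[e_k\mid\F_{k-1}]=0,\qquad \E[\xi_k\mid\F_{k-1},e_k]=0,\qquad \E[\|\xi_k\|^2\mid\F_{k-1},e_k]\le\ep_k^2 .
\]
Let $\rho:[0,\infty)\to[0,\infty)$ be nondecreasing and concave. We say that $\omega$ has \emph{Hessian modulus} $\rho$ if for each $y$ there is a matrix $A_y$ such that
\begin{equation}\label{modulus}
\|\nabla\omega(y+v)-\nabla\omega(y)-A_yv\|\le\|v\|\rho(\|v\|)\qquad\text{for all }v .
\end{equation}
This holds if $\omega\in C^2$ and $\|\nabla^2\omega(x)-\nabla^2\omega(y)\|\le\rho(\|x-y\|)$. Assumption 2 always allows $\rho\equiv G_\omega$, and a quadratic $\omega$ allows $\rho\equiv0$.

\begin{theorem}[Upper bound]\label{upper}
Let Assumptions 1 and 2 hold, let $\omega$ have Hessian modulus $\rho$, and let the errors be unbiased. Suppose that $\lambda\le\sigma_\omega/(2L)$, or that $\lambda\le\sigma_\omega/L$ and all $e_k$ vanish. With $Q_T=\sum_{k\le T}\ep_k\rho(\ep_k)$,
\[
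\begin{split}
\E R_T\le{}&\frac2\lambda V_\omega(x_0^*,x_0)+\frac{G_\omega}\lambda(\bar\Sigma_T+\bar P_T)+\frac{2\lambda}{\sigma_\omega}\E\bar E_T\\
&+\frac{2(G_\omega\Sigma_T+2Q_T)^2}{\lambda\sigma_\omega}+\frac L2\bar P_T+BP_T .
\end{split}
\]
\end{theorem}

Thus $E_T$ and $P_T$, which enter the square in \eqref{clyw} symmetrically, behave differently for unbiased errors. The term $E_T^2$ improves to $\bar E_T$ for every mirror map, while $P_T^2$ in general does not improve. Taking $\rho\equiv G_\omega$ shows that $\E R_T$ has exact order $P_T^2$ in Theorem \ref{whole}(2). Example \ref{rounding} shows that $\bar P_T+Q_T^2$ is attained for every modulus $\rho$ and every constant error size $\ep$ with $\rho(\ep)\le1$.

The last theorem applies to every mirror map. Fix $\lambda,L,\ep>0$, take $\Omega=\R^n$, $h_k=0$ and $e_k=0$, and define the worst-case noise floor
\[
\mathcal N(\omega)=\sup\ \limsup_{T\to\infty}\frac{\E R_T}{T}.
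\]
The supremum is over all fixed losses $f_k=f$ satisfying Assumption 1, all initial points, and all unbiased proximal errors with $\|\xi_k\|\le\ep$. The law of $\xi_k$ may now depend on the past.

\begin{theorem}[Rigidity]\label{rigid}
Let $n\ge2$, let $\omega$ satisfy Assumption 2, and let $\lambda\le\sigma_\omega/L$. If $\omega$ is a quadratic polynomial, then $\mathcal N(\omega)\le(G_\omega/\lambda+L/2)\ep^2$. Otherwise $\mathcal N(\omega)=\infty$.
\end{theorem}

\section{Technical lemmas}

We perturb the Euclidean mirror map by a fine wave running along the valley $\{t=0\}$. The phase of the wave depends on $|t|$, in such a way that an exact step towards the valley advances it by about a quarter of a period. Averaged over the phase, this step moves the point to the right, from either side of the valley. The noise does two things: it lifts the iterate out of the valley, and it makes the phase nearly uniform.

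Put
\[
\gamma=\lambda L\in(0,1),\qquad q=1-\gamma,\qquad\theta=\frac{1+q}2,\qquad \ell(t)=\frac{\log|t|}{\log(1/q)} .
\]
Then $|t|=q^{-\ell(t)}$ and $\ell(qt)=\ell(t)-1$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. For parameters $\eta\in(0,1)$, $N\ge1/\eta$ and $r\ge0$, let
\[
\nu_j=Nq^j,\qquad J=\{j\in\Z:\ q^{-j}\ge qr\}.
\]
Define $\psi(s,0)=0$ and, for $t\neq0$,
\[
\psi(s,t)=\sum_{j\in J}\nu_j^{-2}\,\chi(\ell(t)-j)\sin\Big(\nu_js-\frac\pi2\ell(t)\Big).
\]
The mirror map is
\begin{equation}\label{omega}
\omega(x)=\frac12\|x\|^2+\eta\psi(x).
\end{equation}
The main case is $r=0$. A positive $r$ removes the finest scales and is needed only to make $\omega$ infinitely differentiable. We write $M$ for the exact step on the loss $\frac L2t^2$, and $\Delta$ for its horizontal displacement:
\begin{equation}\label{M}
\nabla\omega(M(s,t))=\nabla\omega(s,t)-(0,\gamma t),\qquad M(s,t)=(s+\Delta(s,t),\,t').
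\end{equation}

\begin{lemma}\label{step}
There are $\eta_0,C_0>0$, depending only on $\gamma$, such that the following hold for $0<\eta\le\eta_0$, $N\ge1/\eta$ and $r\ge0$.
\begin{enumerate}
\item The map \eqref{omega} satisfies Assumption 2 with $\sigma_\omega=1-C_0\eta\ge\frac12$ and $G_\omega=1+C_0\eta$. Moreover $\|\nabla\omega(s,t)-(s,t)\|\le|t|/2$, and $\omega\in C^\infty$ if $r>0$.
\item We have $|t'|\le\theta|t|$ and $N|\Delta(s,t)|\le|t|$.
\item With $\kappa=q\eta^2/4$ and $c_0=\gamma q^2$,
\begin{equation}\label{onestep}
N\Delta(s,t)\ge\kappa(|t|-2r)+|t|\,p_t(s).
\end{equation}
Here $p_0=0$. For $t\ne0$, the function $p_t(s)=\sum_i\alpha_i\cos(\zeta_is+\phi_i)$ is a finite sum whose parameters do not depend on $s$ and satisfy $\sum_i|\alpha_i|\le1$ and $\zeta_i\ge c_0N/|t|$.
\end{enumerate}
\end{lemma}

\begin{proof}
All constants in this proof, including those in $O(\cdot)$, depend only on $\gamma$ and the fixed cutoff $\chi$.

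For $t\ne0$, at most four indices satisfy $|\ell(t)-j|<2$, and for them $\nu_j|t|/N=q^{j-\ell(t)}\in[q^2,q^{-2}]$. The $b$-th derivative of $\ell$ is $O(|t|^{-b})$ for $1\le b\le3$. Hence
\begin{equation}\label{der}
|\partial_s^a\partial_t^b\psi(s,t)|\le CN^{a-2}|t|^{2-a-b}\qquad(a+b\le3,\ t\ne0).
\end{equation}
In particular $\psi=O(t^2)$ and $\nabla\psi=O(|t|)$, so $\psi$ is $C^1$ with zero gradient on the axis $t=0$. Its Hessian is bounded off the axis. Therefore $\nabla\psi$ is $C_0$-Lipschitz on each closed half-plane, and hence on $\R^2$. If $r>0$, then $J$ is bounded below and $\psi$ vanishes in a strip around the axis. This proves (1) for small $\eta_0$.

If $t=0$, then $M(s,0)=(s,0)$ and the other assertions are clear. Fix $t\ne0$. In coordinates, \eqref{M} says
\begin{equation}\label{coords}
\Delta=\eta\big(\psi_s(s,t)-\psi_s(s+\Delta,t')\big),\qquad t'-qt=\eta\big(\psi_t(s,t)-\psi_t(s+\Delta,t')\big).
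\end{equation}
Strong convexity gives $\|M(s,t)-(s,t)\|\le2|t|$, so $|t'|\le3|t|$. By \eqref{der} and \eqref{coords},
\begin{equation}\label{rough}
\Delta=O(\eta|t|/N),\qquad t'-qt=O(\eta|t|/N^2).
\end{equation}
For small $\eta_0$ this yields $t'/t\in[q/2,\theta]$ and proves (2).

For (3), write $\ell=\ell(t)$ and $\varphi_j=\nu_js-\frac\pi2\ell$, and set
\begin{align*}
a(s)&=\psi_s(s,t)=\sum_{j\in J}\nu_j^{-1}\chi(\ell-j)\cos\varphi_j,\\
b(s)&=\psi_s(s,qt)=-\sum_{j\in J}\nu_j^{-1}\chi(\ell-1-j)\sin\varphi_j .
\end{align*}
By \eqref{der} we have $b'=O(1)$, $b''=O(N/|t|)$ and $\psi_{st}=O(1/N)$. Taylor's formula, \eqref{rough} and $N\ge1/\eta$ give
\[
\psi_s(s+\Delta,t')=b(s)+b'(s)\Delta+O(\eta^2|t|/N).
\]
Thus $\Delta=\eta(a-b)-\eta b'\Delta+O(\eta^3|t|/N)$. In particular $\Delta=\eta(a-b)+O(\eta^2|t|/N)$. Substituting this into the term $\eta b'\Delta$, we obtain
\begin{equation}\label{expansion}
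\Delta=\eta(a-b)+\eta^2bb'-\eta^2ab'+O(\eta^3|t|/N).
\end{equation}

The three explicit terms are trigonometric sums in $s$, with amplitudes adding up to $O(\eta|t|/N)$. Their nonzero frequencies have the form $\nu_j$, $\nu_i+\nu_j$ or $|\nu_i-\nu_j|$, where $\nu_i,\nu_j\ge q^2N/|t|$. Since $|\nu_i-\nu_j|\ge\gamma\max\{\nu_i,\nu_j\}$ for $i\ne j$, all these frequencies are at least $c_0N/|t|$. We define $|t|p_t(s)/N$ to be the sum of the nonconstant terms. It has the required form when $\eta_0$ is small.

Neither $a-b$ nor $bb'=(b^2/2)'$ has a constant term. The constant term of $-ab'$ is
\[
\frac12\sum_{j\in J}\nu_j^{-1}\chi(\ell-j)\chi(\ell-1-j)\ge0 .
\]
If $|t|\ge r$, the index $j=\lfloor\ell\rfloor$ satisfies $q^{-j}\ge q|t|\ge qr$. It therefore belongs to $J$, and both of its cutoff factors equal $1$. So for every $t\ne0$ the constant term is at least $q(|t|-r)/(2N)$. Finally, for small $\eta_0$ the remainder in \eqref{expansion} has absolute value at most $q\eta^2|t|/(4N)$. This gives \eqref{onestep}.
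\end{proof}

The constant $\kappa$ in \eqref{onestep} does not depend on $N$. We can therefore fix $\eta$ and then take $N$ so large that the noise averages out $p_t$. Write $Z=(X,Y)$ and $Z_k=(X_k,Y_k)$, and put $m=\inf_{z\in\R}\E|Y-z|$. Since $Y$ is not almost surely constant, $m>0$.

\begin{lemma}\label{drift}
Fix $\eta\le\eta_0$ and a law of $Z$ as in Assumption 3. There are $N\ge1/\eta$ and $c_1,C_1>0$, depending only on $\gamma$, $\eta$ and this law, with the following property. Let $r\ge0$, and let $(\ep_k)$ be positive and nonincreasing with $\ep_k\ge4r/m$. Suppose that
\[
x_0=0,\qquad x_k=M(x_{k-1})+w_k+\ep_kZ_k,
\]
where $w_k$ is $\F_{k-1}$-measurable and $\|w_k\|\le A\ep_k$ for some deterministic $A<\infty$. Then
\begin{equation}\label{driftbound}
s_T\ge c_1P_T-C_1\ep_1-C_1\sum_{k=1}^T\|w_k\|+\mathcal M_T\qquad(T\ge1),
\end{equation}
where $\E\mathcal M_T=0$. If $P_T\to\infty$, then $\mathcal M_T/P_T\to0$ almost surely.
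\end{lemma}

\begin{proof}
{\bf (Step 1)} We first control the times at which $|t_k|$ is much larger than $\ep_k$. Lemma \ref{step}(2) gives
\begin{equation}\label{trec}
|t_k|\le\theta|t_{k-1}|+\|w_k\|+\ep_k|Y_k| .
\end{equation}
For $K>0$ put
\[
d_k=(|t_k|-K\ep_k)_+,\qquad U_k=(|Y_k|-(1-\theta)K)_+,\qquad \Gamma=\frac2{1-\theta},
\]
with $\ep_0=\ep_1$, so that $d_0=0$. By \eqref{trec} and the monotonicity of $(\ep_k)$,
\[
d_k\le\theta d_{k-1}+K(\ep_{k-1}-\ep_k)+\|w_k\|+\ep_kU_k .
\]
Summing over $1\le k<T$ yields
\begin{equation}\label{dsum}
2\sum_{k<T}d_k\le\Gamma\Big(K\ep_1+\sum_{k<T}\|w_k\|+\sum_{k<T}\ep_kU_k\Big).
\end{equation}
We fix $K$ so large that $\Gamma\,\E U_1\le\kappa m/8$.

\smallskip\noindent{\bf (Step 2)} We next average the oscillating term. Let $\varrho(\cdot\mid y)$ be the conditional density of $X$ given $Y=y$, and set
\[
\beta(R,y)=\sup_{\zeta\ge R}\Big|\int_\R e^{i\zeta x}\varrho(x\mid y)\,dx\Big|\le1 .
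\]
By the Riemann--Lebesgue lemma and dominated convergence, $\E\beta(R,Y)\to0$ as $R\to\infty$. We fix $N\ge1/\eta$ so large that $R=c_0N/(2K)$ satisfies $2K\,\E\beta(R,Y)\le\kappa m/4$.

Condition on $\F_{k-1}$ and $Y_k$. Then $t_k$ is known, and $s_k$ is a known number plus $\ep_kX_k$. If $|t_k|\le2K\ep_k$, every frequency $\zeta$ of $p_{t_k}$ satisfies $\zeta\ep_k\ge R$. The conditional mean of $p_{t_k}(s_k)$ then has absolute value at most $\beta(R,Y_k)$. If $|t_k|>2K\ep_k$, then $|t_k|\le2d_k$, and we use $|p_{t_k}|\le1$. In both cases
\[
\E\big[|t_k|p_{t_k}(s_k)\mid\F_{k-1},Y_k\big]\ge-2K\ep_k\beta(R,Y_k)-2d_k .
\]
We also have $\E[|t_k|\mid\F_{k-1}]\ge m\ep_k$ and $2r\le m\ep_k/2$. By \eqref{onestep}, the variable
\[
W_k=N\Delta(x_k)+2d_k-\Gamma\ep_kU_k
\]
therefore satisfies
\begin{equation}\label{Wdrift}
\E[W_k\mid\F_{k-1}]\ge\Big(\frac12-\frac14-\frac18\Big)\kappa m\ep_k=\frac{\kappa m}8\ep_k .
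\end{equation}

\smallskip\noindent{\bf (Step 3)} Since $\Delta(x_0)=0$,
\[
s_T\ge\sum_{1\le k<T}\Delta(x_k)-\sum_{k\le T}\|w_k\|+\sum_{k\le T}\ep_kX_k .
\]
By \eqref{dsum},
\[
N\sum_{1\le k<T}\Delta(x_k)\ge\sum_{1\le k<T}W_k-\Gamma K\ep_1-\Gamma\sum_{k<T}\|w_k\| .
\]
Together with \eqref{Wdrift} and $P_{T-1}\ge P_T-\ep_1$, these prove \eqref{driftbound} with $c_1=\kappa m/(8N)$ and
\[
\mathcal M_T=\frac1N\sum_{1\le k<T}\big(W_k-\E[W_k\mid\F_{k-1}]\big)+\sum_{k\le T}\ep_kX_k .
\]

Both sums have martingale differences as terms. We have $|W_k|\le3|t_k|+\Gamma\ep_k|Y_k|$. By \eqref{trec}, the $L^2$ norms of the $k$-th terms are at most a constant, which may depend on $A$, times $v_k=\sum_{j=1}^k\theta^{k-j}\ep_j$. For $j\le k$ we have $P_k\ge j\ep_j$, so
\[
v_k/P_k\le\sum_{j=1}^k\theta^{k-j}/j .
\]
The right side is square summable in $k$, being the convolution of an $\ell^1$ sequence with an $\ell^2$ sequence. If $P_T\to\infty$, the $L^2$ martingale convergence theorem and Kronecker's lemma give $\mathcal M_T/P_T\to0$ almost surely.
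\end{proof}

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{whole}}
Choose $\eta\le\eta_0$ with $C_0\eta\le\min\{\delta,q\}$, and take $N$ from Lemma \ref{drift}. Let $r=0$, or $r=m\underline\ep/4$ for the last assertion of the theorem. By Lemma \ref{step}(1), the map \eqref{omega} has the stated regularity and constants.

For a loss $f_k(s,t)=\frac L2t^2+\phi_k(s)$ on $\R^2$, the optimality condition in \eqref{alg} is
\[
\nabla\omega(y_k)=\nabla\omega(M(x_{k-1}))-\lambda\big(\phi_k'(s_{k-1}),0\big).
\]
The iterates thus follow the recursion of Lemma \ref{drift} with $w_k=y_k-M(x_{k-1})$. Since $\sigma_\omega\ge\frac12$,
\begin{equation}\label{w}
\|w_k\|\le2\lambda|\phi_k'(s_{k-1})| .
\end{equation}

In part (1) we have $w_k=0$, so \eqref{escape} follows from Lemma \ref{drift}. If $\sum_k\ep_k<\infty$, then $\sum_k\|\xi_k\|<\infty$ almost surely, and \eqref{trec} gives $\sum_k|t_k|<\infty$. As $|s_k-s_{k-1}|\le|t_{k-1}|+\|\xi_k\|$, the iterates converge to a point of the axis $t=0$.

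For part (2), let $\mu=\min\{\gamma,c_1/(4C_1)\}$. Then $0<\phi_k''\le\mu\ep_k/(\lambda\ep_1)\le L$, which verifies Assumption 1. By \eqref{w}, $\|w_k\|\le2\mu\ep_k$, and Lemma \ref{drift} yields
\[
s_k\ge\frac{c_1}2P_k-C_1\ep_1+\mathcal M_k .
\]
Moreover
\[
R_T\ge\frac\mu\lambda\sum_{k\le T}\ep_k(s_k-\ep_1),\qquad \sum_{k\le T}\ep_kP_k\ge\frac12P_T^2 .
\]
When $P_T\to\infty$, the almost sure assertions follow from $\mathcal M_k=o(P_k)$. For every $T$, taking expectations gives
\[
\E R_T\ge\frac\mu\lambda\Big(\frac{c_1}4P_T^2-(C_1+1)\ep_1P_T\Big).
\]
This is at least $\mu c_1P_T^2/(8\lambda)$ if $P_T\ge8(C_1+1)\ep_1/c_1$. Otherwise the first round suffices, because $\E R_T\ge\frac L2\E t_1^2\ge\frac L2m^2\ep_1^2$. \qed

\subsection{Proof of Theorem \ref{bounded}}
Put $\alpha_k=\ep_k/D\le\gamma$. The losses satisfy Assumption 1. We run the algorithm on $\R^2$ and show that the constraint would never be active.

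Write $(u_k,v_k)=\nabla\omega(x_k)$. By Lemma \ref{step}(1), both $|u_k-s_k|$ and $|v_k-t_k|$ are at most $|t_k|/2$. Hence $t_k/v_k\in[2/3,2]$ unless $t_k=v_k=0$, and
\[
|v_k-\gamma t_k|\le\theta_1|v_k|,\qquad \theta_1=\max\{1-2\gamma/3,\ 2\gamma-1\}<1 .
\]
The error $\xi_k$ changes $\nabla\omega$ by at most $2\ep_k$, so $|v_k|\le\theta_1|v_{k-1}|+2\ep_k$. Since $v_0=0$ and $\ep_k\le D$, we get $|t_k|\le C_2D$ with $C_2=4/(1-\theta_1)$. Similarly,
\[
|u_k|\le|u_{k-1}-\alpha_ks_{k-1}|+2\ep_k\le(1-\alpha_k)|u_{k-1}|+\alpha_k(C_2+2)D ,
\]
so $|u_k|\le(C_2+2)D$ by induction. It follows that $\|x_k\|,\|y_k\|\le C_3D$ with $C_3=3C_2+3$. For $C\ge C_3$, these are also the iterates of the constrained algorithm.

By \eqref{w}, $\|w_k\|\le2\ep_k|s_{k-1}|/D\le2C_3\ep_k$, so Lemma \ref{drift} applies. Using $s_0=0$ and the monotonicity of $(\ep_k)$, we obtain
\[
C_3D\ge\E s_T\ge c_1P_T-C_1D-\frac{2C_1}D\sum_{k\le T}\ep_k\E|s_k| .
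\]
Take $C=\max\{C_3,\,2(C_1+C_3)/c_1\}$. If $P_T\ge CD$, then $\sum_{k\le T}\ep_k\E|s_k|\ge c_1DP_T/(4C_1)$. By the Cauchy--Schwarz inequality,
\[
\E R_T\ge\frac1{2\lambda D}\sum_{k\le T}\ep_k\E s_k^2\ge\frac1{2\lambda DP_T}\Big(\sum_{k\le T}\ep_k\E|s_k|\Big)^2\ge\frac{c_1^2}{32\lambda C_1^2}DP_T .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{upper}}
We drop the subscript $\omega$ and put $\tau_k=\|x_k^*-x_{k-1}^*\|$. All iterates are square integrable, because $y_k$ is a Lipschitz function of $(x_{k-1},e_k)$. We use the three-point identity
\begin{equation}\label{three}
V(z,x)=V(z,y)+V(y,x)+\langle\nabla\omega(y)-\nabla\omega(x),z-y\rangle .
\end{equation}
The optimality of $y_k$ and \eqref{three} give
\[
\begin{split}
&\lambda\big(h_k(y_k)-h_k(x_k^*)+\langle\nabla g_k(x_{k-1})+e_k,y_k-x_k^*\rangle\big)\\
&\qquad\le V(x_k^*,x_{k-1})-V(x_k^*,y_k)-V(y_k,x_{k-1}).
\end{split}
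\]
Also $g_k(y_k)-g_k(x_k^*)\le\langle\nabla g_k(x_{k-1}),y_k-x_k^*\rangle+\frac L2\|y_k-x_{k-1}\|^2$. Hence
\[
\begin{split}
&\lambda\big(f_k(y_k)-f_k(x_k^*)\big)+V(x_k^*,y_k)\\
&\qquad\le V(x_k^*,x_{k-1})-\frac{\sigma-\lambda L}2\|y_k-x_{k-1}\|^2-\lambda\langle e_k,y_k-x_k^*\rangle\\
&\qquad\le V(x_k^*,x_{k-1})+\frac{\lambda^2}\sigma\|e_k\|^2-\lambda\langle e_k,x_{k-1}-x_k^*\rangle ,
\end{split}
\]
where the last step uses the step size condition and Young's inequality. The final term has mean zero. Put
\[
a_k=\E V(x_k^*,x_k),\qquad b_k=\E V(x_k^*,y_k),\qquad r_k=\E f_k(y_k)-f_k(x_k^*)\ge0 .
\]
Applying \eqref{three} to $(z,y,x)=(x_k^*,x_{k-1}^*,x_{k-1})$, we find
\begin{equation}\label{first}
\lambda r_k+b_k\le a_{k-1}+\frac G2\tau_k^2+\frac{\lambda^2}\sigma\E\|e_k\|^2+G\tau_k\sqrt{2a_{k-1}/\sigma}.
\end{equation}

Since $\rho$ is nonnegative, nondecreasing and concave, $\rho(z)\le\rho(\ep_k)(1+z/\ep_k)$. The linear term in \eqref{modulus} has conditional mean zero, so
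\[
\big\|\E[\nabla\omega(x_k)-\nabla\omega(y_k)\mid\F_{k-1},e_k]\big\|\le2\ep_k\rho(\ep_k).
\]
Applying \eqref{three} to $(z,y,x)=(x_k^*,y_k,x_k)$ now gives
\begin{equation}\label{second}
a_k\le b_k+\frac G2\ep_k^2+2\ep_k\rho(\ep_k)\sqrt{2b_k/\sigma}.
\end{equation}

Let $U$ be the largest of $a_0,\dots,a_T,b_1,\dots,b_T$, and set
\[
S=a_0+\frac G2(\bar\Sigma_T+\bar P_T)+\frac{\lambda^2}\sigma\E\bar E_T,\qquad W=G\Sigma_T+2Q_T .
\]
Summing \eqref{first} and \eqref{second} up to any time at most $T$ shows that
\[
\max\Big\{U,\ \lambda\sum_{k\le T}r_k\Big\}\le S+W\sqrt{2U/\sigma}\le S+\frac{W^2}\sigma+\frac U2 .
\]
Therefore $U\le2S+2W^2/\sigma$, and the same bound holds for $\lambda\sum_{k\le T}r_k$. Finally, unbiasedness and Assumption 1 give $\E f_k(x_k)\le\E f_k(y_k)+\frac L2\ep_k^2+B\ep_k$. Summing over $k$ completes the proof. \qed

\subsection{Proof of Theorem \ref{rigid}}
The quadratic case is Theorem \ref{upper} with $\rho\equiv0$ and $B=0$. Suppose that $\omega$ is not quadratic, and again drop the subscript $\omega$. We use the fundamental theorem of affine geometry \cite[\S2.6]{Ber}: for $n\ge2$, a bijection of $\R^n$ that maps any three collinear points to collinear points is affine.

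By Assumption 2, $\nabla\omega$ is a continuous bijection of $\R^n$. We claim that
\[
\nabla\omega(y-v),\quad\nabla\omega(y),\quad\nabla\omega(y+v)
\]
fail to be collinear for some $y$ and some $v$ with $0<\|v\|\le\ep$. Otherwise, for all such $y$ and $v$, the image of $y+\Z v$ lies on a line, since consecutive triples share two distinct points. Replacing $v$ by $2^{-j}v$ and using continuity, we see that every line is mapped into a line. Then $\nabla\omega$ is affine, a contradiction.

Translating the space and subtracting a linear function from $\omega$, we may assume that $y=0$ and $\nabla\omega(0)=0$. The vectors $\nabla\omega(\pm v)$ are then linearly independent. So there are a unit vector $p$ and a number $b>0$ such that $u(x):=\langle\nabla\omega(x),p\rangle$ satisfies $u(v)=u(-v)=b$. Let $\Pi$ be the orthogonal projection onto $p^\perp$. From
\[
\sigma\|x\|^2\le\langle\nabla\omega(x),x\rangle=u(x)\langle x,p\rangle+\langle\nabla\omega(x),\Pi x\rangle
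\]
we get
\begin{equation}\label{control}
\sigma\|x\|\le|u(x)|+G\|\Pi x\| .
\end{equation}

For $\mu\ge0$, let $M_\mu$ be the exact mirror step on $F_\mu(x)=\frac L2\|\Pi x\|^2+\mu\langle x,p\rangle$. The displacement $d=M_0(x)-x$ satisfies
\[
\lambda\langle\nabla F_0(x),d\rangle\le-\sigma\|d\|^2,\qquad \|d\|\ge\lambda L\|\Pi x\|/G .
\]
As $\lambda L\le\sigma$, smoothness gives $F_0(x+d)\le F_0(x)-\frac\sigma{2\lambda}\|d\|^2$. Hence $\|\Pi M_0(x)\|\le\vartheta\|\Pi x\|$ with $\vartheta=(1-\sigma\lambda L/G^2)^{1/2}<1$. Since $\|M_\mu(x)-M_0(x)\|\le\lambda\mu/\sigma$, we have
\begin{equation}\label{trap}
u(M_\mu(x))=u(x)-\lambda\mu,\qquad \|\Pi M_\mu(x)\|\le\vartheta\|\Pi x\|+\lambda\mu/\sigma .
\end{equation}

Now take $\mu>0$ and run \eqref{alg} on $F_\mu$ from $x_0=v$ with the following errors. If $u(y_k)>0$, let $\xi_k=0$. Otherwise let $\xi_k=\pm v$ with a fresh fair sign. These errors are unbiased and bounded by $\ep$.

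Put $r=b/(2G)$, and let $S$ be the union of the closed balls of radius $r$ about $v$ and $-v$. Then $b/2\le u\le3b/2$ on $S$. Starting from a point of $S$, the algorithm takes exact steps until it first produces a point $y$ with $u(y)\le0$. By \eqref{trap}, this takes a finite number $j\ge b/(2\lambda\mu)$ of steps, and
\[
|u(y)|\le\lambda\mu,\qquad\|\Pi y\|\le\vartheta^j(\ep+r)+\frac{\lambda\mu}{\sigma(1-\vartheta)} .
\]
By \eqref{control}, we can fix $\mu$ so small that $\|y\|\le r$ for every starting point in $S$. Then $y\pm v\in S$ for both signs, and the cycle repeats. Throughout the cycle,
\[
0<u(x_k)\le\frac{3b}2,\qquad \|\Pi x_k\|\le\ep+r+\frac{\lambda\mu}{\sigma(1-\vartheta)} .
\]
By \eqref{control}, there is a deterministic $R_0$ such that $\|x_k\|\le R_0$ for all $k$.

Let $H(z)=Lz^2/2$ for $|z|\le\mu/L$ and $H(z)=\mu|z|-\mu^2/(2L)$ otherwise. For $D>0$ define
\[
f(x)=\frac L2\|\Pi x\|^2+H\big(\langle x,p\rangle+R_0+\mu/L+D\big).
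\]
This function is convex, has $L$-Lipschitz gradient, and has minimum value $0$. On the ball of radius $R_0$ we have $\nabla f=\nabla F_\mu$ and $f\ge\mu D$. The run constructed above is thus also a run on $f$, and $R_T\ge\mu DT$ on every sample path. Since $\mu$ does not depend on $D$, we conclude that $\mathcal N(\omega)=\infty$. \qed

\section{Examples}

We close with two common error models. Both are treated analytically, with $\gamma=\lambda L<1$ and $q=1-\gamma$.

\begin{example}[Gaussian errors]
Let $Z$ be centered Gaussian with covariance $\frac12I$, and let $\ep_k=k^{-a}$ with $0\le a<1$. On the losses of Theorem \ref{whole}(2), Theorems \ref{whole} and \ref{upper} give
\[
\E R_T=\Theta(T^{2-2a})\ \text{ for the map \eqref{omega}},\qquad
\E R_T=O\Big(\sum_{k\le T}k^{-2a}\Big)\ \text{ for }\omega=\tfrac12\|x\|^2 .
\]
For $0<a<\frac12$, the expected average regret tends to zero for gradient descent and to infinity for mirror descent. For $\frac12<a<1$, gradient descent has bounded expected regret, while the mirror descent iterates tend to infinity almost surely. For $a=0$, the loss is a single $C^\infty$ function $f$ and the mirror map may be taken $C^\infty$. In this case \eqref{escape} shows that $f(x_k)$ almost surely grows at least linearly in $k$.
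\end{example}

\begin{example}[Stochastic rounding]\label{rounding}
Let $\rho:[0,\infty)\to[0,\infty)$ be nondecreasing and concave, and let $\ep>0$ satisfy $\rho(\ep)\le1$. Take $\Omega=\R^2$, $x_0=0$, $h_k=0$ and $e_k=0$. Let $x_k$ be the stochastic rounding of $y_k$ to the grid $\ep\Z\times\ep(\Z+\frac12)$. That is, each coordinate moves to an adjacent grid value, with probabilities that preserve its mean. These errors are unbiased with $\ep_k=\ep$. We give a mirror map with Hessian modulus $\rho$ and a fixed loss minimized at $x_0$ such that
\begin{equation}\label{sharp}
\E R_T\ge c\big(T\ep^2+T^2\ep^2\rho(\ep)^2\big)=c(\bar P_T+Q_T^2)\qquad(T\ge1),
\end{equation}
where $c>0$ depends only on $\lambda$ and $L$. This matches Theorem \ref{upper}.

Put
\[
\eta_1=\min\{\tfrac19,q,\gamma\},\qquad\eta=\eta_1\rho(\ep),\qquad\nu=\frac{2\pi}\ep,\qquad\tau=\frac{\eta(1-\cos\eta_1)}{2\nu},
\]
and define
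\[
\omega(s,t)=\frac{s^2+t^2}2-\frac\eta{\nu^2}\sin(\nu s)\cos(\nu t),\qquad f(s,t)=\frac L2t^2+\frac\tau\lambda\Big(\sqrt{\ep^2+s^2}-\ep\Big).
\]
Since $\tau\le\gamma\ep/32$, the loss satisfies Assumption 1. The Hessian of $\omega$ has the fixed eigenvectors $(1,\pm1)$, with eigenvalues $1+\eta\sin(\nu(s\pm t))$. Hence Assumption 2 holds with $\sigma_\omega=1-\eta\ge\lambda L$ and $G_\omega=1+\eta$, and
\[
\|\nabla^2\omega(x)-\nabla^2\omega(y)\|\le9\eta\min\{1,\|x-y\|/\ep\}\le\rho(\|x-y\|).
\]

At a grid point we have $\nabla\omega(s,t)=(s+\eta/\nu,t)$. The exact step from it to $(s',t')$ therefore satisfies
\[
|t'-qt|\le\frac\eta\nu,\qquad s'-s\ge\frac\eta\nu\big(1+\cos(\nu s')\cos(\nu t')\big)-\tau .
\]
If $|t|=\ep/2$, the first inequality puts $\nu|t'|$ within $\eta_1$ of $\pi q$, and hence in $[\eta_1,\pi-\eta_1]$. Then $t'$ is again rounded to $\pm\ep/2$, and the second inequality gives $s'-s\ge\tau$. Since $x_1=(0,\pm\ep/2)$, induction shows that $|t_k|=\ep/2$ and $\E s_k\ge(k-1)\tau$ for all $k\ge1$. Consequently
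\[
\E f(x_k)\ge\frac{L\ep^2}8+\frac\tau\lambda\big((k-1)\tau-\ep\big)\ge\frac{L\ep^2}{16}+\frac{k\tau^2}\lambda .
\]
As $\tau$ is a positive multiple of $\ep\rho(\ep)$ with a factor depending only on $\gamma$, summation proves \eqref{sharp}.
\end{example}

\end{document}
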